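\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\es}{\boldsymbol{\epsilon}^\star}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\large\bf Orthogonal polynomials, Toeplitz determinants and an elementary proof\\ of the strong return asymptotics for random unitary matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract}: Let $U$ be a Haar unitary matrix of size $N$ and fix $0<\epsilon<1$. We give an elementary proof of the large $N$ expansion, to all orders, of the probability that all eigenvalues of $U^t$ lie within an angle $\pi\epsilon$ of $1$. The time $t$ is fixed and either is a positive integer or satisfies $\epsilon<t\le 2-\epsilon$. This is the main result of Marchal's article arXiv:1412.3085, with its normalization corrected, and it contains Widom's formula for the indicator function of an arc, constant included. We write a nonlinear recurrence for the orthogonal polynomials of the arc as a fixed point equation. Two short comparison arguments bring its solution into a region where the equation is a contraction. We also evaluate directly the theta function that appears at integer times.

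\section{Overview of the article and main results}

Let $P_N(t)$ be the probability that all eigenvalues of the $t^{\text{th}}$ power of a Haar unitary matrix of size $N$ lie in the arc $\{e^{i\theta}:|\theta|\le\pi\epsilon\}$, where $0<\epsilon<1$. The main theorem of Marchal \cite[Theorem 5.1]{M14} gives the form of $\ln P_N(t)$ at large $N$ for small times and for integer times. Theorems 5.3--5.5 of the same article give explicit coefficients. For fixed $\epsilon$ and $t$ we prove the following.
\begin{itemize}
\item For $\epsilon<t\le2-\epsilon$, Theorem \ref{onecut} gives the expansion of $\ln P_N(t)$ to all orders, with explicit coefficients up to an error $O(N^{-4})$.
\item For $t\in\mathbb N^*$, Theorem \ref{integer} gives the expansion to all orders, with explicit coefficients up to an error $O(N^{-2})$.
\item Theorem \ref{general} puts both results in the form used in \cite{M14}, which involves an equilibrium energy and a theta function.
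\end{itemize}
The formulas of \cite{M14} are not correct as printed: their terms of order $N$, $\ln N$ and $1$ must be amended (Remark \ref{printed}). Marchal addressed this normalization in \cite{M20,M21}, and it is the corrected statements that we prove.

Section \ref{sec2} reduces the problem to a single arc and discusses earlier work. The core of the argument is in Section \ref{sec3}, which contains exact identities, and Section \ref{sec4}, which contains the estimates. Section \ref{sec5} deduces the theorems. The first two theorems use only classical formulas for orthogonal polynomials and for the Barnes $G$-function. The third also uses basic potential theory, which is needed to define its terms.

\section{Strong return times and Toeplitz determinants}\label{sec2}

\subsection{Definitions}

The eigenangles $\theta_1,\dots,\theta_N\in(-\pi,\pi]$ of a Haar unitary matrix have density
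\[
\frac1{(2\pi)^NN!}\prod_{p<q}|e^{i\theta_p}-e^{i\theta_q}|^2 .
\]
Following \cite{M14}, we call $t>0$ a \emph{strong return time} if $t\theta_p\in[-\pi\epsilon,\pi\epsilon]$ modulo $2\pi$ for every $p$. This event has probability $P_N(t)$.

By Heine's formula, the probability that all the angles lie in a given set is the Toeplitz determinant of the indicator function of that set. For a single arc, with $0<b<\pi$, it is
\begin{equation}\label{Dn}
D_n(b)=\frac1{(2\pi)^nn!}\int_{[-b,b]^n}\prod_{p<q}|e^{i\theta_p}-e^{i\theta_q}|^2\,d\theta
=\det\Big(\int_{-b}^be^{i(p-q)\theta}\frac{d\theta}{2\pi}\Big)_{0\le p,q<n},
\end{equation}
and $D_0=1$. Throughout the article we write
\[
s=\sin\frac b2,\qquad c=\cos\frac b2,\qquad \kappa=\frac{\ln2}{12}+3\zeta'(-1).
\]

\subsection{Reduction to a single arc}

If $\epsilon<t\le2-\epsilon$ and $|\theta|<\pi$, then $|t\theta|<2\pi-\pi\epsilon$. The return condition is then $|\theta|\le\pi\epsilon/t$, so
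\begin{equation}\label{small}
P_N(t)=D_N(\pi\epsilon/t).
\end{equation}

Now let $t=k\in\mathbb N^*$. The symbol is $\chi(e^{ik\theta})$, where $\chi$ is the indicator function of the arc. Its $j^{\text{th}}$ Fourier coefficient vanishes unless $k$ divides $j$, and in that case it is the $(j/k)^{\text{th}}$ coefficient of $\chi$. Sorting rows and columns by their residue modulo $k$ makes the Toeplitz matrix block diagonal. Hence
\begin{equation}\label{factor}
P_N(k)=D_n(\pi\epsilon)^{k-r}\,D_{n+1}(\pi\epsilon)^r,\qquad N=kn+r,\quad 0\le r<k.
\end{equation}
This factorization is known. It follows from Rains' theorem on powers of Haar matrices \cite{Rains}, is stated by Fahs in \cite[Proposition 1.1.3]{Fahs}, and was applied to the present problem in \cite{M21}.

\subsection{Earlier work on the asymptotics of $D_n(b)$}

The difficulty thus lies in the expansion of $D_n(b)$. Widom \cite{Widom} obtained it through the constant term. Deift, Its, Krasovsky and Zhou \cite{DIKZ} gave a proof by Riemann--Hilbert steepest descent. Marchal \cite{M20} obtained all orders from the general theorem of Borot and Guionnet \cite{BG}, which rests on large deviations and a hierarchy of loop equations, and computed the coefficients by topological recursion. The theta function in \cite{M14} comes from the multi-cut theorem of Borot, Guionnet and Kozlowski \cite{BGK}.

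Recently Xu \cite{Xu} used Ward identities and moment bounds to reach the constant term, with error $O(1/n)$, for all circular $\beta$-ensembles; see also Liu and Zhang \cite{LZ}. These works allow a shrinking gap, as does \cite{DIKZ}, and we do not. On the other hand, an error $O(1/n)$ is too large to see the $n^{-2}$ term claimed in \cite{M14}.

Our proof uses none of these results and studies a single real sequence instead. Several of its ingredients are borrowed. Nonlinear recurrences for this sequence were given by Forrester and Witte \cite{FW} and by Magnus \cite{Magnus}. Magnus combined them with differential relations to prove that the sequence is positive and to bound it. His article is the closest to our method, and we claim no novelty for the identities of Section \ref{sec3} or for the upper bound in Lemma \ref{bounds}. Taking a lower limit in such a recurrence is Freud's idea \cite{Freud}. Passing from convergence to a full expansion is the method of M\'at\'e and Nevai \cite{MN}. Fixing the constant by shrinking the arc comes from \cite{DIKZ}. What we add is a short way to carry out these steps uniformly down to $b=0$, so that the recurrence yields the whole expansion of the determinant.

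\section{Exact computations at finite $n$ with orthogonal polynomials}\label{sec3}

\subsection{The Szeg\H{o} recurrence}

To avoid alternating signs we center the arc at $-1$ and set
\[
\langle f,g\rangle=\int_{-b}^bf(z)\overline{g(z)}\,\frac{d\theta}{2\pi},\qquad z=-e^{i\theta}.
\]
Let $\Phi_n(z)=z^n+S_nz^{n-1}+\dots+x_n$ be the monic orthogonal polynomials, with $S_0=0$ and $x_0=1$. Their coefficients are real and depend analytically on $b\in(0,\pi)$. Put $h_n=\langle\Phi_n,\Phi_n\rangle=D_{n+1}/D_n$ and $\Phi_n^*(z)=z^n\Phi_n(1/z)$.

We use the following textbook facts \cite[\S1.5]{Simon}. The polynomial $\Phi_n^*$ is orthogonal to $z,\dots,z^n$, it has the same modulus as $\Phi_n$ on the unit circle, and
\begin{equation}\label{szego}
\Phi_{n+1}=z\Phi_n+x_{n+1}\Phi_n^*,\qquad h_{n+1}=(1-x_{n+1}^2)h_n .
\end{equation}
In particular $|x_n|<1$ for $n\ge1$, and comparing coefficients of $z^n$ gives
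\begin{equation}\label{S}
S_{n+1}=S_n+x_nx_{n+1}.
\end{equation}
By Heine's formula for $\Phi_n$, the number $x_n$ is the average of $e^{i(\theta_1+\dots+\theta_n)}$ with respect to the normalized integrand in \eqref{Dn}. Thus $x_1=(\sin b)/b$, and $x_n\to1$ as $b\to0$ for each $n$. Finally we set
\[
y_n=nx_n,\qquad R_n=(n+1)S_{n+1}-nS_n .
\]

\subsection{Integration by parts}

\begin{lemma}\label{ibp}
For $n\ge0$,
\begin{equation}\label{R}
R_n=\sin b\;\partial_b\ln h_n=\sqrt{c^2(y_{n+1}+y_n)^2+s^2(y_{n+1}-y_n)^2}.
\end{equation}
Consequently
\begin{equation}\label{dD}
\sin b\;\partial_b\ln D_n=nS_n .
\end{equation}
\end{lemma}

\begin{proof}
Let $u=-e^{ib}$. For polynomials $f,g$ with real coefficients, integrating $\partial_\theta(f\bar g)$ over $[-b,b]$ gives
\begin{equation}\label{green}
\langle zf',g\rangle-\langle f,zg'\rangle=\frac1\pi\Im\big(f(u)\overline{g(u)}\big).
\end{equation}
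We evaluate the left side for three pairs:
\[
\begin{array}{c|c|c}
(f,g)&\langle zf',g\rangle&\langle f,zg'\rangle\\ \hline
(z\Phi_n,\Phi_n)&-R_nh_n&0\\
(\Phi_n,\Phi_n^*)&0&y_nh_n\\
(z\Phi_n,\Phi_n^*)&-y_{n+1}h_n&0
\end{array}
\]
In the first row, $z(z\Phi_n)'=(n+1)\Phi_{n+1}-R_n\Phi_n+(\text{degree}<n)$. In the second, $z\Phi_n'$ is a combination of $z,\dots,z^n$, and the coefficient of $z^n$ in $z(\Phi_n^*)'$ is $y_n$. In the third, $z(z\Phi_n)'-(n+1)z\Phi_n$ is a combination of $z,\dots,z^n$, and $\langle z\Phi_n,\Phi_n^*\rangle=-x_{n+1}h_n$ by \eqref{szego}. The two zeros in the last column are $\langle\Phi_n,g'\rangle$ with $\deg g'<n$.

With $w=-\Phi_n(u)\overline{\Phi_n^*(u)}/(\pi h_n)$, the three cases of \eqref{green} read
\[
R_n=|w|\sin b,\qquad y_n=\Im w,\qquad y_{n+1}=\Im(uw).
\]
The last two give $w\sin b=-(y_{n+1}+e^{-ib}y_n)$, whose modulus is the square root in \eqref{R}. Since $\partial_b\Phi_n$ has degree less than $n$, it is orthogonal to $\Phi_n$. Therefore $\partial_bh_n=|\Phi_n(u)|^2/\pi=|w|h_n$. This proves \eqref{R}, and \eqref{dD} follows by summation.
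\end{proof}

\subsection{The nonlinear recurrence}

\begin{lemma}\label{rec}
For $n\ge1$,
\begin{align}
(1-x_n^2)(y_{n+1}+y_{n-1})&=2x_n(S_n-n\cos b),\label{sum}\\
(1-x_n^2)\,y_{n+1}y_{n-1}&=y_n^2-S_n^2,\label{prod}\\
x_n&=\frac{y_{n+1}+2y_n+y_{n-1}}{4ns^2+R_n+R_{n-1}},\label{fix}\\
\sin b\;\partial_bx_n&=(1-x_n^2)y_{n-1}-x_n(S_n-n\cos b).\label{flow}
\end{align}
\end{lemma}

\begin{proof}
By analyticity we may take $b$ small, so that $x_n\ne0$ and $y_{n+1}\ne y_{n-1}$. From \eqref{S},
\begin{equation}\label{RS}
R_n=S_n+x_ny_{n+1},\qquad R_{n-1}=S_n+x_ny_{n-1}.
\end{equation}
By \eqref{R}, the numbers $y_{n\pm1}$ are therefore the two roots of the quadratic equation
\[
(S_n+x_nY)^2=Y^2+2y_nY\cos b+y_n^2 .
\]
Their sum and product give \eqref{sum} and \eqref{prod}. By \eqref{RS} and \eqref{sum},
\[
x_n(R_n+R_{n-1})=y_{n+1}+y_{n-1}+2y_n\cos b,
\]
which is \eqref{fix} because $\cos b=1-2s^2$. Finally, \eqref{szego} and \eqref{R} give
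\[
\sin b\;\partial_b\ln(1-x_n^2)=R_n-R_{n-1}=x_n(y_{n+1}-y_{n-1}).
\]
Dividing by $x_n$ and eliminating $y_{n+1}$ with \eqref{sum} gives \eqref{flow}.
\end{proof}

\section{Large $n$ expansion of the recurrence coefficients}\label{sec4}

Fix $b_0\in(0,\pi)$. From now on, ``uniformly'' means uniformly for $0<b\le b_0$.

\subsection{Bounds and convergence}

\begin{lemma}\label{bounds}
We have $(\sin b)/b\le x_n\le c$ for all $n\ge1$ and $0<b<\pi$. Moreover $x_n\to c$ uniformly.
\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $M=\sup_{n\ge1}|x_n|\in(0,1]$. For $n\ge1$ put $m=|y_{n+1}+2y_n+y_{n-1}|/(4n)$, so that $m\le M$. By \eqref{R}, $R_n+R_{n-1}\ge4ncm$. Then \eqref{fix} gives
\[
|x_n|\le\frac m{s^2+cm}\le\frac M{s^2+cM}.
\]
Taking the supremum gives $s^2+cM\le1$, that is, $M\le c$. By \eqref{S} it follows that
\begin{equation}\label{Sbound}
S_n\le x_1+(n-1)c^2 .
\end{equation}

\emph{Lower bound.} Let $n\ge2$ and assume by induction that $x_{n-1}\ge x_1$ on $(0,\pi)$. Put $v=x_n/x_1$. We use \eqref{flow} for the indices $n$ and $1$, then \eqref{Sbound} and $c^2-\cos b=s^2$. Wherever $v\ge0$,
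\[
\sin b\;\partial_bv=(1-x_n^2)\frac{y_{n-1}}{x_1}-v\big(S_n-x_1-(n-1)\cos b\big)\ge(n-1)s^2(1-v).
\]
So $\partial_bv>0$ whenever $0<v<1$. Since $v\to1$ as $b\to0$, the function $v$ cannot reach a level in $(0,1)$ for a first time. Hence $v\ge1$.

\emph{Convergence.} Let $\ell=\liminf_n\inf_{0<b\le b_0}x_n/c$. The two bounds give $2/\pi\le\ell\le1$. Choose a sequence of pairs $(n,b)$ along which $n\to\infty$, $x_n/c\to\ell$ and $c\to c_*$. Note that $c_*\ge\cos(b_0/2)>0$. By \eqref{Sbound}, $S_n-n\cos b\le ns^2+1$. Dividing \eqref{sum} by $2nc$ and taking lower limits along the sequence gives
\[
(1-\ell^2c_*^2)\,\ell\le\ell\,(1-c_*^2).
\]
Hence $\ell=1$.
\end{proof}

\subsection{Expansion to all orders}

\begin{proposition}\label{expansion}
There are functions $\xi_g$ and $\beta_g$, analytic on $[0,\pi)$, such that for every $K\ge1$, uniformly,
\begin{align}
x_n&=c+\sum_{g=1}^{K-1}\xi_g(b)\,n^{-2g}+O(n^{-2K}),\label{xexp}\\
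nS_n&=n^2c^2+\sum_{g=0}^{K-1}\beta_g(b)\,n^{-2g}+O(n^{-2K}).\label{Sexp}
\end{align}
\end{proposition}

\begin{proof}
Equation \eqref{fix} says that $x_n=\Psi(1/n,b;x_{n-1},x_n,x_{n+1})$, where
\[
\Psi(\eta,b;x_-,x,x_+)=\frac{v_++2x+v_-}{4s^2+\sum_\pm\sqrt{c^2(v_\pm+x)^2+s^2(v_\pm-x)^2}},\qquad v_\pm=(1\pm\eta)x_\pm .
\]
This function is analytic near the points $(0,b;c,c,c)$, $0\le b<\pi$. At such a point it agrees to first order with $m/(s^2+cm)$, where $m=(v_++2x+v_-)/4$. So its value there is $c$, and its gradient in $(x_-,x,x_+)$ is
\begin{equation}\label{grad}
s^2\big(\tfrac14,\tfrac12,\tfrac14\big).
\end{equation}

We first build an approximate solution. For an even polynomial $\xi(\eta)$ with $\xi(0)=c$, consider the residual
\[
E(\eta)=\Psi\Big(\eta,b;\,\xi\big(\tfrac\eta{1-\eta}\big),\,\xi(\eta),\,\xi\big(\tfrac\eta{1+\eta}\big)\Big)-\xi(\eta).
\]
It vanishes at $0$. It is even, because $\eta\mapsto-\eta$ exchanges $v_+$ and $v_-$. By \eqref{grad}, adding $\xi_g\eta^{2g}$ to $\xi$ changes $E$ by $-c^2\xi_g\eta^{2g}+O(\eta^{2g+2})$. We can therefore choose $\xi_1,\xi_2,\dots$ successively, analytic in $b$, so that $\xi=c+\sum_{g=1}^{K-1}\xi_g\eta^{2g}$ has residual $O(\eta^{2K})$ uniformly.

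Next let $\delta_n=\sup\{|x_j-\xi(1/j)|:j\ge n,\ 0<b\le b_0\}$, which is finite, and fix $q$ with $\sin^2(b_0/2)<q<1$. Both $x_j$ and $\xi(1/j)$ tend to $c$ uniformly, the former by Lemma \ref{bounds}. The mean value theorem and \eqref{grad} then give, for all large $n$,
\[
\delta_n\le q\,\delta_{n-1}+Cn^{-2K}.
\]
Since $q\,(n/(n-1))^{2K}\to q<1$, the sequence $n^{2K}\delta_n$ is bounded. This proves \eqref{xexp}.

Finally, \eqref{sum} reads
\[
\frac{S_n}n=\cos b+(1-x_n^2)\,\frac{y_{n+1}+y_{n-1}}{2y_n}.
\]
Inserting \eqref{xexp}, with $K+1$ in place of $K$, gives an expansion in $\eta=1/n$ with leading term $\cos b+s^2=c^2$. It is even by the same symmetry as before. This proves \eqref{Sexp}.
\end{proof}

\subsection{The first coefficients}

Write $\eta=1/n$, $\xi_1=c\lambda$, $X=x_n^2$ and $Z=S_n/n$. All equalities in this computation hold modulo $O(\eta^6)$. From \eqref{xexp},
\[
\frac{y_{n+1}+y_{n-1}}{2y_n}=1+\lambda\eta^4,\qquad \frac{y_{n+1}y_{n-1}}{y_n^2}=1-\eta^2+6\lambda\eta^4 .
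\]
So \eqref{sum} and \eqref{prod} become
\[
Z+X=2c^2+\lambda s^2\eta^4,\qquad Z^2-X^2=X(1-X)(\eta^2-6\lambda\eta^4).
\]
We divide the second relation by the first, using $X=c^2+2\lambda c^2\eta^2+O(\eta^4)$:
\[
Z-X=\tfrac12s^2\eta^2-\lambda(1+s^2)\eta^4 .
\]
Solving for $X$ gives $\lambda=-s^2/(8c^2)$. Solving for $Z$ gives $Z=c^2+\frac14s^2\eta^2-\frac12\lambda\eta^4$. Thus
\begin{equation}\label{beta}
\beta_0=\frac{s^2}4,\qquad\beta_1=\frac{s^2}{16c^2}.
\end{equation}

\section{Probability of a strong return time}\label{sec5}

\subsection{The one-cut case: $\epsilon<t\le2-\epsilon$}

\begin{theorem}\label{onecut}
There are functions $a_g$, analytic on $[0,\pi)$, such that for every $K\ge1$ and $b_0<\pi$, uniformly for $0<b\le b_0$,
\begin{equation}\label{main}
\ln D_n(b)=n^2\ln\sin\frac b2-\frac14\ln\Big(n\cos\frac b2\Big)+\kappa+\sum_{g=1}^{K-1}\frac{a_g(b)}{n^{2g}}+O(n^{-2K}).
\end{equation}
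The first coefficient is
\[
a_1(b)=\frac{2\tan^2(b/2)-1}{64}=\frac1{64}\,\frac{1-3\cos b}{1+\cos b}.
\]
For $0<\epsilon<1$ and $\epsilon<t\le2-\epsilon$, this is the expansion of $\ln P_N(t)$, with $n=N$ and $b=\pi\epsilon/t$.
\end{theorem}

\begin{proof}
By \eqref{dD},
\begin{equation}\label{tointegrate}
\sin b\;\partial_b\ln\big(D_n/s^{n^2}\big)=nS_n-n^2c^2 .
\end{equation}
By \eqref{S} and Lemma \ref{bounds}, both $S_n/n$ and $c^2$ lie in $[x_1^2,1]$. So the right side is $O(n^2b^2)$, and letting $b\to0$ in \eqref{Sexp} shows that $\beta_g(0)=0$ for every $g$.

The remainder in \eqref{Sexp} is therefore $O(n^2b)$ as well as $O(n^{-2K})$. Taking the geometric mean, it is $O(n^{1-K}\sqrt b)$, which is integrable against $db/\sin b$ at $0$. Integrating \eqref{tointegrate} gives, uniformly,
\[
\ln D_n(b)=n^2\ln s+\ln C_n+\sum_{g=0}^{K-1}n^{-2g}\int_0^b\frac{\beta_g(\varphi)}{\sin\varphi}\,d\varphi+O(n^{1-K}),
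\]
where $C_n=\lim_{b\to0}D_n/s^{n^2}$. By \eqref{beta}, the integrals for $g=0$ and $g=1$ are $-\frac14\ln c$ and $\frac1{32}\tan^2(b/2)$. The constant $C_n$ is a product of Legendre norms, and Appendix \ref{legendre} shows that
\begin{equation}\label{Cn}
\ln C_n\sim-\frac14\ln n+\kappa-\frac1{64n^2}+\cdots,
\end{equation}
where the series continues in even powers of $1/n$. Since $K$ is arbitrary, \eqref{main} follows. The last assertion is \eqref{small}.
\end{proof}

\subsection{Integer times}

\begin{theorem}\label{integer}
Fix $0<\epsilon<1$ and $k\in\mathbb N^*$. Let $b=\pi\epsilon$, and let $r\in\{0,\dots,k-1\}$ be the residue of $N$ modulo $k$. There are numbers $p_j(r)$, depending also on $k$ and $\epsilon$, such that for every $K\ge2$,
\[
\ln P_N(k)=\frac{N^2}k\ln s-\frac k4\ln\frac{Nc}k+k\kappa+\frac{r(k-r)}k\ln s+\sum_{j=2}^{K-1}\frac{p_j(r)}{N^j}+O(N^{-K}).
\]
\end{theorem}

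\begin{proof}
Insert \eqref{main} in \eqref{factor}, with $n=(N-r)/k$, and expand in powers of $1/N$. The explicit terms come from
\begin{align*}
(k-r)n^2+r(n+1)^2&=\frac{N^2+r(k-r)}k,\\
(k-r)\ln n+r\ln(n+1)&=k\ln\frac Nk+O(N^{-2}).\qedhere
\end{align*}
\end{proof}

\subsection{General form of the expansion}

At time $t=k$ the allowed eigenvalues form a set $I=I_1\cup\dots\cup I_k$ of $k$ equally spaced arcs, and we take $b=\pi\epsilon$. For $\epsilon<t\le2-\epsilon$ we take $k=1$, $b=\pi\epsilon/t$ and a single arc. In both cases $I$ is the preimage of $\{e^{i\theta}:|\theta|\le b\}$ under $z\mapsto z^k$.

Let $\mathcal E(\mu)=-\iint\ln|z-z'|\,d\mu(z)\,d\mu(z')$. For filling fractions $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_k)$ of sum $1$, put
\[
F^{[-2]}_{\boldsymbol\epsilon}=-\min\{\mathcal E(\mu):\ \mu\ge0\text{ supported on }I,\ \mu(I_j)=\epsilon_j\}.
\]
Let $\es=(\frac1k,\dots,\frac1k)$. Let $T$ be the Hessian of $-F^{[-2]}$ at $\es$ in the directions $e_j-e_k$, $j<k$, where $(e_j)$ is the standard basis of $\mathbb R^k$. This sign is the one for which the theta series of \cite{M14} converges. That series is
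\[
\Theta_N:=\Theta_{-N\es}(\mathbf0\,|\,T)=\sum_{v\in\mathbb Z^{k-1}-\frac Nk(1,\dots,1)}e^{-\frac12v\cdot Tv},
\]
with $\Theta_N=1$ when $k=1$.

\begin{theorem}\label{general}
Fix $0<\epsilon<1$, and fix $t\in\mathbb N^*$ or $t\in(\epsilon,2-\epsilon]$. Then the unnormalized integral $\tilde Z_N=(2\pi)^NN!\,P_N(t)$ satisfies
\[
\ln\tilde Z_N=N^2F^{[-2]}_{\es}+N\ln\frac{2\pi N}e+\frac{2-k}4\ln N+F^{[0]}+\ln\Theta_N+O(1/N),
\]
where
\[
F^{[-2]}_{\es}=\frac{\ln s}k,\qquad F^{[0]}=k\kappa-\frac k4\ln\frac ck+\frac12\ln2\pi-\ln\Theta_0 .
\]
\end{theorem}

\begin{proof}
Appendix \ref{theta} gives $F^{[-2]}_{\es}=\frac1k\ln s$ and $\Theta_N=s^{r(k-r)/k}\,\Theta_0$. Combine these with Theorems \ref{onecut} and \ref{integer} and Stirling's formula.
\end{proof}

\begin{remark}\label{printed}
In \cite{M14} the second and third terms of Theorem \ref{general} are printed as $N\ln N+\frac k4\ln N$. The constant terms printed in Theorems 5.3--5.5 there also differ from ours. The leading terms and the coefficient $a_1$ are those of \cite{M14}. The explicit terms of \eqref{main} agree with Widom's formula and with the corrected expansion \cite[(2.33)]{M20}.
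\end{remark}

\begin{remark}
Theorem 5.1 of \cite{M14} also records that the hypotheses of \cite{BGK} hold, since this is how the expansion is derived there. The two hypotheses with content are the uniqueness and the off-criticality of the minimizer of $\mathcal E$. Both are classical here, because the minimizer is the equilibrium measure of $I$. Its density in $\theta$ is
\[
\frac{\cos(\varphi/2)}{2\pi\sqrt{s^2-\sin^2(\varphi/2)}},\qquad\varphi\in(-b,b),\quad\varphi\equiv k\theta\pmod{2\pi},
\]
which is positive and has inverse square root singularities at the edges. Our proof does not use this formula.
\end{remark}

\section{Conclusion and outlooks}

The expansion of the return probability follows from the recurrence \eqref{fix}, which contracts with ratio $\sin^2(b/2)$ near its limit. The proof of Proposition \ref{expansion} is also an algorithm for the higher coefficients $a_g$. We have not reproved their identification with the invariants of the topological recursion, for which see \cite{M20}. The contraction ratio tends to $1$ as $b\to\pi$, so a shrinking gap would require further estimates. Non-integer times $t>2-\epsilon$, for which \cite{M14} makes only a conjecture, are not covered either.

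\appendix

\section{The normalization at $b=0$}\label{legendre}

Substitute $\theta_p=b\tau_p$ in \eqref{Dn}. As $b\to0$,
\[
D_n(b)\sim\frac{b^{n^2}}{(2\pi)^nn!}\int_{[-1,1]^n}\prod_{p<q}(\tau_p-\tau_q)^2\,d\tau=\frac{b^{n^2}}{(2\pi)^n}\prod_{j=0}^{n-1}\frac{2^{2j+1}\,j!^4}{(2j)!\,(2j+1)!}.
\]
The factors in the product are the squared norms of the monic Legendre polynomials. Since $b\sim2s$, the duplication formula gives
\[
C_n=\prod_{j=0}^{n-1}\frac{\Gamma(j+1)^2}{\Gamma(j+\frac12)\Gamma(j+\frac32)}=\frac{G(\frac12)G(\frac32)\,G(n+1)^2}{G(n+\frac12)\,G(n+\frac32)}.
\]
Here $G$ is the Barnes function, with $G(1)=1$ and $G(x+1)=\Gamma(x)G(x)$. It is classical \cite{Barnes} that $G(\frac12)G(\frac32)=e^\kappa$, and that $\ln G(1+x)$ has an asymptotic series of the form
\[
L(x)=\Big(\frac{x^2}2-\frac1{12}\Big)\ln x-\frac{3x^2}4+\frac x2\ln2\pi+\zeta'(-1)+\sum_{j\ge1}\gamma_jx^{-2j}.
\]
By Taylor's formula,
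\[
\ln C_n-\kappa\sim2L(n)-L(n+\tfrac12)-L(n-\tfrac12)=-\tfrac14L''(n)-\tfrac1{192}L^{(4)}(n)-\cdots,
\]
where only even derivatives occur. The series $L''(x)=\ln x+\frac1{12}x^{-2}+\cdots$ continues in even powers of $1/x$. The coefficient of $n^{-2}$ in $\ln C_n$ is thus $-\frac1{48}+\frac1{192}=-\frac1{64}$, and \eqref{Cn} follows.

\section{Evaluation of the theta function}\label{theta}

This appendix is used only to pass from Theorems \ref{onecut} and \ref{integer} to Theorem \ref{general}. We need two classical facts \cite{Ransford,ST}. First, the equilibrium measure of $I$ is the unique probability measure on $I$ minimizing $\mathcal E$. Its potential $\int\ln|z-z'|\,d\mu(z')$ is the Green function of the complement of $I$ plus $\ln\operatorname{cap}I$, and $\operatorname{cap}I=s^{1/k}$. By symmetry its filling fractions are $\es$, so $F^{[-2]}_{\es}=\frac1k\ln s$. Second, $\mathcal E(\nu)>0$ for every nonzero signed measure $\nu$ on $I$ with total mass zero and $\mathcal E(|\nu|)<\infty$. From now on $k\ge2$.

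\subsection{The Hessian}

Near $I_j$ we use the Joukowski coordinate $w$, which maps the complement of $I_j$ conformally onto $|w|>1$ and fixes $\infty$. Consider the linear combinations of the Green function and the harmonic measures of the $k$ arcs. They are constant on each circle $|w|=1$, so they extend harmonically across it. Up to an additive constant, each is the potential of a signed measure on $I$, whose density in $\arg w$ is its normal derivative divided by $2\pi$.

These measures form a space of dimension $k$. If one of them has mass zero on every arc, then its energy vanishes, so it is zero. Hence for each $m\in\mathbb R^k$ the space contains a unique $\mu_m$ with $\mu_m(I_j)=m_j$ for all $j$. Define the matrix $Q$ by
\[
U_m(z):=\int\ln|z-z'|\,d\mu_m(z')=-(Qm)_j\qquad\text{for }z\in I_j .
\]
Then $Q$ is symmetric, $\mathcal E(\mu_m)=m\cdot Qm$, and $Q\one=-(\ln s)\one$ for $\one=(1,\dots,1)$. Since $Q$ is positive definite on $\one^\perp$ and $s<1$, it is positive definite.

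The normal derivative of the Green function is strictly positive on each circle $|w|=1$. So $\mu_{\boldsymbol\epsilon}\ge0$ for $\boldsymbol\epsilon$ near $\es$. If $\nu$ has finite energy and mass zero on every arc, then $\mathcal E(\mu_{\boldsymbol\epsilon}+\nu)=\mathcal E(\mu_{\boldsymbol\epsilon})+\mathcal E(\nu)$. Therefore $F^{[-2]}_{\boldsymbol\epsilon}=-\boldsymbol\epsilon\cdot Q\boldsymbol\epsilon$ near $\es$, and $T_{ij}=2(e_i-e_k)\cdot Q(e_j-e_k)$. Writing $m=N\es+\sum_{j<k}v_j(e_j-e_k)$, we obtain
\begin{equation}\label{Lambda}
\Lambda_N:=\sum_{m\in\mathbb Z^k,\ m\cdot\one=N}e^{-m\cdot Qm}=s^{N^2/k}\,\Theta_N .
\end{equation}

\subsection{Counting zeros}

\begin{proposition}
If $N\equiv r\pmod k$ with $0\le r<k$, then $\Theta_N=s^{r(k-r)/k}\,\Theta_0$.
\end{proposition}

For $k=2$ this is Jacobi's formula for the elliptic modulus in terms of theta constants. The proof is a planar version of Riemann's count of the zeros of a theta function. It uses exponentials of complex potentials, as in Widom's work \cite{Widom69}.

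\begin{proof}
Since $\Theta_N$ has period $k$, \eqref{Lambda} gives $\Lambda_k=s^k\Lambda_0$. It is enough to prove that
\begin{equation}\label{ratio}
\Lambda_{r+1}/\Lambda_r=\Lambda_1/\Lambda_0\qquad(0\le r<k).
\end{equation}
Indeed, it then follows that $\Lambda_r=s^r\Lambda_0$, which is the claim by \eqref{Lambda}.

For $m\in\mathbb Z^k$ let $B_m$ be the holomorphic function on $\mathbb C\setminus I$ with $|B_m|=e^{U_m}$ and $B_m(z)\sim z^{m\cdot\one}$ at infinity. It is single-valued because the masses are integers, and it winds $m_j$ times around $I_j$. It satisfies $B_{m+m'}=B_mB_{m'}$ and extends without zeros across each circle $|w|=1$. Put
\[
A_r=\sum_{m\cdot\one=r}e^{-m\cdot Qm}B_m,\qquad \tilde A_r=\sum_{m\cdot\one=r}e^{-m\cdot Qm}B_m^{-1}.
\]
Since $Q$ is positive definite and $U_m$ is linear in $m$, these series converge locally uniformly, also near the circles $|w|=1$. At infinity, $A_r\sim\Lambda_rz^r$ and $\tilde A_r\sim\Lambda_rz^{-r}$.

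Rotation by $\omega=e^{2\pi i/k}$ permutes the arcs, so $A_r(\omega z)=\omega^rA_r(z)$ and $\tilde A_r(\omega z)=\omega^{-r}\tilde A_r(z)$. In particular $\tilde A_1$ vanishes at $0$ to order at least $k-1$. For $0\le r<k$, the functions
\[
f=\frac{A_r}{\Lambda_r}-z^r\frac{A_0}{\Lambda_0},\qquad g=\frac{\tilde A_{r+1}}{\Lambda_r}-z^{-r}\frac{\tilde A_1}{\Lambda_0}
\]
are therefore holomorphic on $\mathbb C\setminus I$. The function $z^{-r}f$ is invariant under the rotation and vanishes at infinity. Thus, as $z\to\infty$,
\begin{equation}\label{infinity}
f=O(z^{r-k}),\qquad g=\Big(\frac{\Lambda_{r+1}}{\Lambda_r}-\frac{\Lambda_1}{\Lambda_0}\Big)z^{-r-1}+O(z^{-r-2}).
\end{equation}

On the circle $|w|=1$ corresponding to $I_j$ we have $\overline{B_m}=e^{-2(Qm)_j}B_m^{-1}$. Shifting $m$ by $e_j$ gives $\overline{A_r}=e^{Q_{jj}}B_{e_j}\tilde A_{r+1}$ there. Since also $\bar z=1/z$,
\begin{equation}\label{boundary}
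\bar f=e^{Q_{jj}}B_{e_j}\,g\qquad\text{on }|w|=1 .
\end{equation}

Suppose that \eqref{ratio} fails for some $r$. Then $g\not\equiv0$ by \eqref{infinity}, and $f\not\equiv0$ by \eqref{boundary}. By \eqref{boundary} again, $B_{e_j}fg$ is real on $|w|=1$. By reflection, its winding numbers along $|w|=\rho$ and $|w|=1/\rho$ are opposite, for $\rho>1$ close to $1$. The first minus the second counts the zeros between the two circles, so the first is nonnegative.

As $B_{e_j}$ winds once, $fg$ winds at least $-1$ times around each of the $k$ arcs. By \eqref{infinity}, it winds at most $-k-1$ times along a large circle. The argument principle then gives at most $(-k-1)+k=-1$ zeros between these contours, which is absurd. This proves \eqref{ratio}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Barnes} E.~W. Barnes, The theory of the $G$-function, \emph{Quart. J. Pure Appl. Math.} 31 (1900), 264--314.

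\bibitem{BG} G. Borot, A. Guionnet, Asymptotic expansion of $\beta$ matrix models in the one-cut regime, \emph{Commun. Math. Phys.} 317 (2013), 447--483.

\bibitem{BGK} G. Borot, A. Guionnet, K. Kozlowski, Large-$N$ asymptotic expansion for mean field models with Coulomb gas interaction, \emph{Int. Math. Res. Not.} (2015).

\bibitem{DIKZ} P. Deift, A. Its, I. Krasovsky, X. Zhou, The Widom--Dyson constant for the gap probability in random matrix theory, \emph{J. Comput. Appl. Math.} 202 (2007), 26--47.

\bibitem{Fahs} B. Fahs, \emph{Double scaling limits of Toeplitz, Hankel and Fredholm determinants}, PhD thesis, Universit\'e catholique de Louvain, 2017.

\bibitem{FW} P.~J. Forrester, N.~S. Witte, Discrete Painlev\'e equations, orthogonal polynomials on the unit circle and $N$-recurrences for averages over $U(N)$ -- $\mathrm{P_{VI}}$ $\tau$-functions, arXiv:math-ph/0308036.

\bibitem{Freud} G. Freud, On the coefficients in the recursion formulae of orthogonal polynomials, \emph{Proc. Roy. Irish Acad. Sect. A} 76 (1976), 1--6.

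\bibitem{LZ} J. Liu, L. Zhang, Large-gap asymptotics for $\beta$-ensembles, arXiv:2612.43767.

\bibitem{Magnus} A.~P. Magnus, Freud equations for Legendre polynomials on a circular arc and solution of the Gr\"unbaum--Delsarte--Janssen--Vries problem, \emph{J. Approx. Theory} 139 (2006), 75--90.

\bibitem{M14} O. Marchal, Matrix models, Toeplitz determinants and recurrence times for powers of random unitary matrices, arXiv:1412.3085.

\bibitem{M20} O. Marchal, Asymptotic expansions of some Toeplitz determinants via the topological recursion, \emph{Lett. Math. Phys.} 110 (2020), 211--258; arXiv:1611.05627.

\bibitem{M21} O. Marchal, Asymptotic expansion of Toeplitz determinants of an indicator function with discrete rotational symmetry and powers of random unitary matrices, arXiv:2112.01306.

\bibitem{MN} A. M\'at\'e, P. Nevai, Asymptotics for solutions of smooth recurrence equations, \emph{Proc. Amer. Math. Soc.} 93 (1985), 423--429.

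\bibitem{Rains} E.~M. Rains, Images of eigenvalue distributions under power maps, \emph{Probab. Theory Related Fields} 125 (2003), 522--538.

\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{ST} E.~B. Saff, V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{Simon} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1}, American Mathematical Society, 2005.

\bibitem{Widom69} H. Widom, Extremal polynomials associated with a system of curves in the complex plane, \emph{Adv. Math.} 3 (1969), 127--232.

\bibitem{Widom} H. Widom, The strong Szeg\H{o} limit theorem for circular arcs, \emph{Indiana Univ. Math. J.} 21 (1971), 277--283.

\bibitem{Xu} T. Xu, Gap probabilities for the circular $\beta$-ensemble, arXiv:2612.48946.

\end{thebibliography}

\end{document}
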